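# COUNTERFACTUAL MEMORIZATION IS A UNIVERSAL SELECTION SCORE: FROM STATIC MIXTURES TO ONLINE DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual memorization (CF-Mem) has been proposed as a score for choosing the training data of large language models (LLMs). The theory behind this proposal concerns one linear model, and does not compare the score with other ways of spending a token budget. This paper gives such a comparison for every training algorithm, model class and bounded loss. Call a data mixture *balanced* if each source's share of the tokens equals its share of the CF-Mem measured under that same mixture. Suppose some online importance-sampling rule, however adaptive, supports a uniform generalization bound $\omega$. We prove that a balanced mixture with the same budget, fixed before training, has generalization gap $O(\omega\log(1/\omega))$. Against static rules, the bound improves to $4\omega/3$. The same guarantees hold for excess verbatim extraction. A black-box algorithm approaches them using a number of scoring rounds that is independent of the model and the corpus size. Both factors are essentially optimal. No static mixture improves the logarithm by more than a $\log\log$ factor, and beating $4/3$ takes exponentially many training runs, whatever score is used.

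## 1 INTRODUCTION

Training an LLM under a token budget requires deciding which data deserve the tokens. This decision affects both generalization and the amount of training text that can be extracted. Anonymous (2027) recently proposed to favor samples with high *counterfactual memorization (CF-Mem)*, meaning samples that the model handles much better after training on them. They motivate the rule with a linear transformer trained for in-context learning (ICL). Their experiments show less *verbatim memorization (VB-Mem)* than random selection, at similar accuracy.

That work leaves open whether CF-Mem is the right score, and there are two reasons for doubt. CF-Mem records only the effect of a sample on itself, so it seems to ignore how samples interact. It also yields a fixed mixture, whereas online methods can watch the model and revise their sampling rates throughout training.

We show that neither limitation is costly, provided the scores are measured under the mixture that they define. Such a *balanced* mixture inherits every uniform generalization bound available to any importance-sampling rule with the same budget. It loses a factor of $4/3$ against static rules (Theorem 4.3) and a logarithmic factor against online rules (Theorem 4.4). The logarithm involves only the size of the bound. It does not involve the model dimension, the number of sources or the number of adaptive steps. We assume nothing about the training algorithm, and the selector needs no knowledge of the competing rule or its bound.

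We then obtain these guarantees algorithmically, by alternating between scoring and reweighting (Theorem 5.2). A consequence is that adaptivity can improve the uniform error of importance sampling by at most a logarithmic factor, for every bounded function class (Corollary 5.3). Two lower bounds show that the factors are essentially optimal (Theorems 6.1 and 6.2). Our benchmark is what a rival rule can *guarantee*. Theorem 6.2 also shows that no efficient black-box selector can match the rival's *realized* loss.

## 2 RELATED WORK

**Memorization in LLMs.** CF-Mem was introduced by Zhang et al. (2023), following Feldman (2020). VB-Mem is commonly measured by extraction probabilities (Hayes et al., 2025), which Cooper et al. (2026) calibrate against non-training data. Anonymous (2027) relates the two notions in a linear ICL model and selects data from a single set of CF-Mem scores. We take the idea of CF-Mem-guided selection from that paper. Our rule differs by rescoring, and our analysis is not tied to a model.

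**Data selection.** Sorscher et al. (2022) found memorization to be a strong pruning score, and Ayed & Hayou (2023) proved limitations of score-based pruning. Influence-based sampling is optimal among unbiased schemes for smooth models in fixed-dimensional asymptotics (Ting & Brochu, 2018), although biased schemes can do better (Kolossov et al., 2023). Sensitivity sampling gives upper bounds in terms of a dimension of the loss class (Langberg & Schulman, 2010). For matrix sparsification, Achlioptas et al. (2013) come within a factor of 3 of the distribution that optimizes the matrix Bernstein bound. Online importance sampling is used in active learning and deep learning (Beygelzimer et al., 2009; Katharopoulos & Fleuret, 2018). Our guarantees are non-asymptotic, apply to all uniform bounds at once, and include online competitors.

**Proof techniques.** Self-consistent scores appear in optimal design (Kiefer & Wolfowitz, 1960) and Lewis-weight sampling (Cohen & Peng, 2015). The constant $4/3$ comes from the same elementary inequality as in selfish routing (Roughgarden & Tardos, 2002; Correa et al., 2004). Standard comparisons of adaptive and independent samples need conditions on the norm (McConnell, 1989) or bounded density ratios (Haghtalab et al., 2021). We use an entropy pigeonhole argument instead, in the spirit of Raghavendra & Tan (2012). Our algorithm uses multiplicative weights (Arora et al., 2012), as does DoReMi (Xie et al., 2023). Our query lower bound follows the hidden-partition method (Vondrák, 2013).

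## 3 PRELIMINARIES

**Sources and losses.** There are $n$ data sources. Source $i$ has a distribution $D_i$, a cost of $c_i>0$ tokens per sample, and a target weight $\mu_i>0$, with $\sum_i\mu_i=1$. For a model class $\Theta$ and a loss $\ell(\theta,z)\in[0,1]$, let

$$L_i(\theta):=\mathbb E_{z\sim D_i}\ell(\theta,z),\qquad L(\theta):=\sum_i\mu_iL_i(\theta).$$

If the sources are domains or tasks, $L$ is the test loss. If each source is a single document, $L$ is the loss on the full corpus. We write $x^+:=\max\{x,0\}$ and assume that all functions and suprema below are measurable.

**Static selection.** For $p\in[0,\infty)^n$, write $T\sim\mathcal P(p)$ when $T=(T_1,\dots,T_n)$ consists of independent multisets and $T_i$ contains $\mathrm{Poisson}(p_i)$ independent draws from $D_i$. A *static design* with budget $B$ is a positive vector $p$ with $\sum_ic_ip_i=B$. Its importance-weighted training loss is

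$$L_T(\theta):=\sum_i\frac{\mu_i}{p_i}\sum_{z\in T_i}\ell(\theta,z).$$

A *training algorithm* is any randomized map $\mathcal A(T,p)\in\Theta$. It need not minimize $\ell$ or use the weights. We write $\theta_p:=\mathcal A(T,p)$ for $T\sim\mathcal P(p)$, and

$$\mathrm{Gap}(p):=\mathbb E[L(\theta_p)-L_T(\theta_p)].$$

**Definition 1 (Counterfactual Memorization).** *Let $T\sim\mathcal P(p)$ and $z\sim D_i$ be independent, and let $T+z$ be $T$ with $z$ added to $T_i$. The CF-Mem of source $i$ under $p$ is*

$$\mathrm{CF}_i(p):=\mathbb E\big[\ell(\mathcal A(T,p),z)-\ell(\mathcal A(T+z,p),z)\big].$$

*We set $C_i(p):=\mathrm{CF}_i(p)^+$ and $G(p):=\sum_i\mu_iC_i(p)$.*

This is the score of Zhang et al. (2023), adapted to sampling with replacement. For a single-document source and an algorithm that ignores repeats, it equals $e^{-p_i}$ times their included-minus-excluded difference in performance.

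**Online selection.** The competing rules may change their rates as data arrive.

**Definition 2 (Online Design).** *An online design has $m\ge1$ stages. At stage $t$, it chooses $q_t\in(0,\infty)^n$ using the earlier batches and its own randomness. It then draws a batch $T'_t\sim\mathcal P(q_t/m)$. Its training loss and mean rates are*

$$L'(\theta):=\sum_{t,i}\frac{\mu_i}{q_{t,i}}\sum_{z\in T'_{t,i}}\ell(\theta,z),\qquad \bar q_i:=\frac1m\sum_t\mathbb E\,q_{t,i}.$$

*It has budget $B$ if $\sum_ic_i\bar q_i\le B$.*

Static designs correspond to $m=1$. An online design may know the sources and the model class, and may use unlimited computation. In particular, it may sample according to the losses or gradients of a model trained on the earlier batches.

**Definition 3 (Certificate).** *A function $\Gamma:\Theta\to[0,\infty)$ is a certificate for a design if*

$$\mathbb E\sup_{\theta\in\Theta}\big[L(\theta)-L'(\theta)-\Gamma(\theta)\big]\le0.$$

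A constant certificate is a uniform convergence bound. Dependence on $\theta$ allows bounds based on norms, description length or excess risk. If $L\le L'+\Gamma$ holds on all of $\Theta$ with probability $1-\delta$, then $\Gamma+\delta$ is a certificate.

## 4 THEORETICAL ANALYSIS FOR CF-MEM-GUIDED SELECTION

This section defines balanced designs, proves an inequality that transfers certificates between designs, and derives the two main guarantees.

### 4.1 BALANCED DESIGNS

We start from a Poisson form of the classical stability identity (Bousquet & Elisseeff, 2002). It follows by applying Lemma A.1 to each source.

**Lemma 4.1 (CF-Mem and the gap).** *For every static design, $\mathrm{Gap}(p)=\sum_i\mu_i\mathrm{CF}_i(p)\le G(p)$.*

**Definition 4 (Balanced Design).** *For $\alpha\ge1$, a static design $p$ with budget $B$ is $\alpha$-balanced if*

$$\mu_iC_i(p)\le\alpha\,\frac{c_ip_i}{B}\,G(p)\qquad\text{for every } i.$$

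For $\alpha=1$, each source has the same share of the tokens as of the memorization. Larger values allow for inexact scores. If the scores are continuous in $p$, an $\alpha$-balanced design exists for every $\alpha>1$ (Appendix A.3). The algorithm of Section 5.2 does not need continuity.

### 4.2 TRANSFERRING GUARANTEES BETWEEN DESIGNS

The next lemma bounds the memorization measured under one design by the certificates of any other (see Appendix A.2 for the proof).

**Lemma 4.2 (Transfer inequality).** *Let $p$ be any static design, and write $C_i=C_i(p)$. Let $\Gamma$ be a certificate for an online design with mean rates $\bar q$. For every integer $M\ge1$ and every $I\subseteq[n]$,*

$$\mathbb E\,\Gamma(\theta_p)\ \ge\ \frac1M\sum_{i\in I}\mu_iC_i\Big(1-\frac{\bar q_i}{4p_i}-\eta_i\Big),\qquad \eta_i:=\sqrt{\frac{\ln(1/C_i)}{2M}}.\tag{1}$$

*Terms with $C_i=0$ are zero. If the online design has one stage, (1) holds with $\eta_i=0$.*

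The proof passes some of our training samples to the rival design without changing the law of its data. Our model has memorized these samples, so it overfits the rival's data too, and the rival's certificate must cover this overfitting.

An online rival creates a further difficulty. The samples it has received may reveal where our model will memorize, and it can then oversample those sources. We therefore divide our training set into $M$ portions and share only one. An entropy bound shows that, on average, revealing one portion changes the predicted memorization little.

### 4.3 COMPETING WITH STATIC AND ONLINE SELECTION

Balance controls the term $\bar q_i/(4p_i)$ in (1) for all rivals at once. This gives our main results (see Appendix A.3 for the proofs).

**Theorem 4.3 (Static competitors).** *Let $\mathcal A$ be any training algorithm, and let $p$ be $\alpha$-balanced with budget $B$ and $\alpha<4$. For every certificate $\Gamma$ of every static design with budget $B$,*

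$$\mathrm{Gap}(p)\le\frac4{4-\alpha}\,\mathbb E\,\Gamma(\theta_p).$$

**Theorem 4.4 (Online competitors).** *Let $\mathcal A$ be any training algorithm, and let $p$ be $\alpha$-balanced with budget $B$ and $\alpha<2$. Let $\Gamma$ be a certificate of any online design with budget $B$ and any number of stages. If $\mathbb E\,\Gamma(\theta_p)\le\omega$ for some $\omega\in(0,1]$, then*

$$\mathrm{Gap}(p)\le\frac4{2-\alpha}\Big\lceil2\ln\frac e\omega\Big\rceil\,\omega.$$

Both theorems evaluate the certificate at our own trained model. An algorithm that tends to return simple models therefore receives the bound for simple models, however large $\Theta$ is.

## 5 MEMORIZATION AND TRAINING DATA SELECTION

### 5.1 IMPLICATIONS OF THE THEORY

***First, the guarantees cover verbatim leakage.*** Fix any extraction test, and let $\ell_{\rm VB}(\theta,z)$ indicate that $z$ is *not* extractable from $\theta$. Its gap is the weighted extraction rate on training samples minus the rate on fresh draws from the sources.

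Now take $\ell=(1-\beta)\ell_{\rm util}+\beta\ell_{\rm VB}$ for a utility loss $\ell_{\rm util}$ and some $\beta\in[0,1]$. If a rival has certificates $\Gamma_{\rm util}$ and $\Gamma_{\rm VB}$, then $(1-\beta)\Gamma_{\rm util}+\beta\Gamma_{\rm VB}$ is a certificate for $\ell$. Balancing the CF-Mem of $\ell$ thus matches the best certified value of this weighted sum of overfitting and leakage, within the factors above.

***Second, for risk minimizers the guarantees cover test loss.*** Suppose $\mathcal A$ minimizes $L_T+\Psi$ for a regularizer $\Psi$, and let $\theta_*$ minimize $F:=L+\Psi$. No convexity is assumed. Define

$$\mathrm{Excess}(p):=\mathbb EF(\theta_p)-F(\theta_*),\qquad \mathrm{Fit}(p):=F(\theta_*)-\mathbb E\min_\theta\,[L_T(\theta)+\Psi(\theta)].$$

These are nonnegative and sum to $\mathrm{Gap}(p)$, so Theorems 4.3 and 4.4 bound both. For $\Psi=0$ and a bounded log-loss, $\mathrm{Fit}$ is the extra log-probability of reproducing the training text, relative to $\theta_*$.

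**Corollary 5.1 (Risk minimizers).** *For a static design $q$ with budget $B$ and $\kappa\in[0,1]$, let*

$$\mathrm{Fit}_\kappa(q):=\mathbb E\sup_\theta\big[F(\theta_*)-L'(\theta)-\Psi(\theta)+\kappa(F(\theta)-F(\theta_*))\big].$$

*If $p$ is $\alpha$-balanced with budget $B$ and $\alpha<4$, then*

$$(1-\alpha/4)\,\mathrm{Fit}(p)+(\kappa-\alpha/4)\,\mathrm{Excess}(p)\le\mathrm{Fit}_\kappa(q).$$

This is Theorem 4.3 with the certificate $\Gamma=\mathrm{Fit}_\kappa(q)+(1-\kappa)(F-F(\theta_*))$. Taking $\kappa=1/2$ and $\alpha<2$ transfers localized risk bounds. Taking $\kappa=0$ compares realized quantities:

$$\mathrm{Fit}(p)\le\mathrm{Fit}(q)+\tfrac\alpha4\,\mathrm{Gap}(p).$$

**Linear ICL.** In the model of Anonymous (2027), the loss is $-\langle\theta,\Phi(z)\rangle$ for a matrix $\Phi(z)$ determined by the prompt, and $\Psi=\frac\lambda2\|\theta\|_F^2$. This loss is unbounded, but the weighted problem can be solved directly. We have $\theta_p=\lambda^{-1}\sum_i(\mu_i/p_i)\sum_{z\in T_i}\Phi(z)$. With $\sigma_i^2:=\mathbb E_{D_i}\|\Phi\|_F^2$,

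$$\mathrm{CF}_i(p)=\frac{\mu_i\sigma_i^2}{\lambda p_i},\qquad \mathrm{Excess}(p)=\sum_i\frac{\mu_i^2\sigma_i^2}{2\lambda p_i}.$$

The 1-balanced design is $p_i\propto\mu_i\sigma_i/\sqrt{c_i}$. By Cauchy–Schwarz, it exactly minimizes excess risk among static designs.

**Long tails.** Take $n\ge B$ unit-cost documents with $\mu_i\propto i^{-s}$, where $1<s<3/2$. Under proportional sampling, a lookup table has gap $\sum_i\mu_ie^{-B\mu_i}$, which is of order $B^{-(s-1)/s}$.

For any model class, $\sum_i\mu_i\min\{1,q_i^{-1/2}\}$ is a certificate for $q$. Spending half the budget on rates $q_i\propto i^{-2s/3}$ for $i\le B$ makes it $O(B^{-(s-1)})$. Balancing therefore improves the scaling exponent.

### 5.2 CF-MEM-GUIDED DATA SELECTION

Algorithm 1 repeatedly moves tokens toward the sources with the most memorization per token. Let $\rho:=\min_iB\mu_i/c_i$. When documents are weighted by length, $\rho$ is the ratio of the budget to the corpus size.

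---

**Algorithm 1** Iterated CF-Mem-Guided Selection

**Input:** Training algorithm $\mathcal A$, budget $B$, accuracies $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1/5]$.

**Output:** A static design $\hat p$.

1. Set $K=\big\lceil\frac{\ln(2/\varepsilon)}{\gamma^2\varepsilon}\big\rceil$, $J=\big\lceil\frac{2+1/(\gamma\rho)}{\gamma^2\varepsilon^2}\big\rceil$ and $x^1=\mu$.
2. **for** $k=1,\dots,K$ **do**
   - Set $\pi^k=(1-\gamma)x^k+\gamma\mu$ and $p^k_i=B\pi^k_i/c_i$.
   - In each of $J$ independent runs, draw $T\sim\mathcal P(p^k)$, train $\theta=\mathcal A(T,p^k)$, and draw a fresh $z_i\sim D_i$ for every $i$.
   - Let $\hat C^k_i$ be the average of $\ell(\theta,z_i)-\frac1{p^k_i}\sum_{z\in T_i}\ell(\theta,z)$ over these runs, clipped to $[0,1]$.
   - Set $x_i^{k+1}\propto x_i^k\,(1+\gamma^2\mu_i\hat C_i^k/\pi_i^k)$, normalized to sum to one.
3. **return** $\hat p=p^k$ for a uniformly random $k\in[K]$.

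---

Its output has both guarantees at once (see Appendix A.4 for the proof).

**Theorem 5.2 (Black-box selection).** *Let $\mathcal A$ be any training algorithm. For every certificate $\Gamma$ of an online design with budget $B$,*

$$\mathbb E\,\mathrm{Gap}(\hat p)\le8\lceil2\ln(1/\varepsilon)\rceil\,\mathbb E\,\Gamma(\theta_{\hat p})+17\varepsilon.$$

*For every certificate $\Gamma$ of a static design with budget $B$,*

$$\mathbb E\,\mathrm{Gap}(\hat p)\le\tfrac43(1+\gamma)\,\mathbb E\,\Gamma(\theta_{\hat p})+3\varepsilon.$$

Because $\mathcal A$ is arbitrary, we also obtain a statement about importance sampling alone.

**Corollary 5.3 (Adaptivity gap).** *For any class of $[0,1]$-valued losses, suppose an online design with budget $B$ satisfies $\mathbb E\sup_\theta[L-L']\le\omega$, where $0<\omega\le1/2$. Then some static design with budget $B$ satisfies*

$$\mathbb E\sup_\theta[L-L_T]\le\big(8\lceil2\ln(1/\omega)\rceil+18\big)\,\omega.$$

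To see this, let $\mathcal A$ maximize $L-L_T$ to within $\omega$, and apply Theorem 5.2 with $\varepsilon=\omega$. Some realization of $\hat p$ is at least as good as the average.

**Scope.** The rivals in these results use unbiased importance weights. The scores are measured with the target training algorithm, so the results do not justify replacing it with a small proxy.

## 6 LOWER BOUNDS

**The logarithm is nearly necessary.** No static design, however it is found, is constant-competitive with online selection in general (see Appendix A.5 for the proof).

**Theorem 6.1 (Price of a fixed mixture).** *There is a constant $c>0$ such that, for arbitrarily small $\omega>0$, some problem with 0–1 loss and an exact minimizer of $L_T$ has the following properties. An online design has the constant certificate $\omega$, while every static design $p$ with the same budget has*

$$\mathrm{Gap}(p)\ge c\,\omega\,\frac{\ln(1/\omega)}{\ln\ln(1/\omega)}.$$

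**No efficient selector beats $4/3$.** A *black-box selector* adaptively runs $\mathcal A$ on arbitrary weighted training sets and inspects the returned models. It outputs either a static design with budget $B$ or any weighted training set of cost at most $B$ (see Appendix A.6 for the proof of the next theorem).

**Theorem 6.2 (Optimality of $4/3$).** *Fix $\delta\in(0,1/10)$, and let $B$ be a sufficiently large integer. There is a family of problems with $B^3$ unit-cost documents, 0–1 loss, $\min_\theta L(\theta)=0$, and a training algorithm that always attains zero training loss, such that the following holds. For every black-box selector making at most $e^{\delta^2B/8}$ runs, some problem in the family has these properties:*

1. *The model trained on the selector's output has expected loss, and hence expected gap, at least $1-\delta$.*
2. *Some static design with budget $B$ has the constant certificate $3/4+2\delta$. Under that design, the trained model has expected loss at most $\delta$.*

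The ratio $(1-\delta)/(3/4+2\delta)$ tends to $4/3$, which matches Theorem 5.2. The last assertion shows why the benchmark must be a guarantee: realized losses cannot be matched within any constant factor.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A PROOFS

### A.1 TECHNICAL LEMMAS

We use the standard facts that independent thinnings and unions of Poisson samples are Poisson samples.

**Lemma A.1 (Mecke formula; Last & Penrose, 2017, Theorem 4.1).** *Let $V$ contain $\mathrm{Poisson}(r)$ independent draws from $D$, and let $z'\sim D$ be independent of $V$. For every measurable $f\ge0$,*

$$\mathbb E\sum_{z\in V}f(z,V)=r\,\mathbb Ef(z',V+z').$$

**Lemma A.2 (A slowly varying minorant).** *Let $(X_s)_{s=0}^{Mm}$ be a $[-1,1]$-valued martingale for a filtration $(\mathcal G_s)$, with $X_0=C>0$ constant. There is a martingale $(Z_s)$ with $Z_0=C$ and $0\le Z_s\le X_s^+$ such that, for every $u\in\{0,\dots,m\}$,*

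$$\frac1M\sum_{j=0}^{M-1}\mathbb E(Z_{jm}-Z_{jm+u})^+\le C\sqrt{\frac{\ln(1/C)}{2M}}.$$

*Proof.* Define

$$Z_{s+1}:=\frac{Z_s\,X_{s+1}^+}{\mathbb E[X_{s+1}^+\mid\mathcal G_s]},$$

with $Z_{s+1}:=0$ when the denominator vanishes. By Jensen's inequality and induction, the denominator is at least $X_s^+\ge Z_s$. Hence $Z_{s+1}\le X_{s+1}^+$, and the denominator vanishes only where $Z_s=0$. It follows that $\mathbb E[Z_{s+1}\mid\mathcal G_s]=Z_s$.

Each $Z_s/C$ is a probability density. Put $h_s:=\mathbb E[Z_s\ln Z_s]/C$. For $s\le s'$, the martingale property gives

$$\mathrm{KL}(Z_{s'}/C\,\|\,Z_s/C)=h_{s'}-h_s.$$

Thus $h_s$ is nondecreasing. Also $h_0=\ln C$, and $h_{Mm}\le0$ because $Z_{Mm}\le1$.

The total variation distance between these two densities is $\mathbb E(Z_s-Z_{s'})^+/C$. Pinsker's inequality and the monotonicity of $h$ give

$$\mathbb E(Z_{jm}-Z_{jm+u})^+\le C\sqrt{(h_{(j+1)m}-h_{jm})/2}.$$

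The $M$ increments of $h$ sum to at most $\ln(1/C)$. Averaging over $j$ and using the concavity of the square root proves the claim. □

### A.2 PROOF OF LEMMA 4.2

**Step 1: Splitting the training set.** Generate $T\sim\mathcal P(p)$ as the union of independent blocks $V_1,\dots,V_{Mm}\sim\mathcal P(p/(Mm))$. Let $\theta=\mathcal A(T,p)$, where $\mathcal A$ uses independent randomness. With $\mathcal G_s:=\sigma(V_1,\dots,V_s)$ and an independent $z\sim D_i$, define

$$X_{i,s}:=\mathbb E\big[\ell(\mathcal A(T,p),z)-\ell(\mathcal A(T+z,p),z)\mid\mathcal G_s\big].$$

This is a $[-1,1]$-valued martingale in $s$, with $X_{i,0}=\mathrm{CF}_i(p)$.

**Step 2: Feeding the online design.** Fix $j\in\{0,\dots,M-1\}$. We run the online design on the same probability space. At stage $t$, put $s=jm+t$. The design chooses $q_t$ from its earlier batches and its own independent randomness. Set

$$a_{t,i}:=\min\{1,p_i/q_{t,i}\},\qquad b_{t,i}:=\frac{a_{t,i}\,q_{t,i}}M\,\mathbb 1[X_{i,s-1}>0].$$

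The batch $T'_{t,i}$ is the union of two parts:

- the samples of $V_{s,i}$, each kept independently with probability $Mb_{t,i}/p_i\le1$;
- a fresh Poisson sample from $D_i$ with rate $(q_{t,i}-b_{t,i})/m\ge0$.

Let $\mathcal F_t$ be generated by $\mathcal G_{s-1}$ and all auxiliary randomness used up to and including the choice of $q_t$. The blocks $V_s,V_{s+1},\dots$ and the randomness of $\mathcal A$ are independent of $\mathcal F_t$.

Given $\mathcal F_t$, the two parts are independent Poisson samples with rates $b_{t,i}/m$ and $(q_{t,i}-b_{t,i})/m$, independently across sources. Hence $T'_t\sim\mathcal P(q_t/m)$ given $\mathcal F_t$. Since $\mathcal G_{jm}\subseteq\mathcal F_t$ for every $t$, the run of the online design has its usual law conditionally on $\mathcal G_{jm}$. In particular,

$$(q_1,\dots,q_m)\text{ is independent of }\mathcal G_{jm}.\tag{2}$$

**Step 3: The gap on the rival's data.** Write $L(\theta)-L'(\theta)=\sum_{t,i}\mu_i\Delta_{t,i}$, where

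$$\Delta_{t,i}:=\frac{L_i(\theta)}m-\frac1{q_{t,i}}\sum_{z\in T'_{t,i}}\ell(\theta,z).$$

The model $\theta$ does not depend on the thinning coins or the fresh samples. Averaging over these and applying Lemma A.1 to $V_{s,i}$ gives

$$\mathbb E\Big[\sum_{z\in T'_{t,i}}\ell(\theta,z)\,\Big|\,\mathcal F_t\Big]=\frac{b_{t,i}}m\,\mathbb E[\ell(\mathcal A(T+z,p),z)\mid\mathcal F_t]+\frac{q_{t,i}-b_{t,i}}m\,\mathbb E[L_i(\theta)\mid\mathcal F_t].$$

Therefore

$$\mathbb E[\Delta_{t,i}\mid\mathcal F_t]=\frac{b_{t,i}}{m\,q_{t,i}}X_{i,s-1}=\frac{a_{t,i}\,X^+_{i,s-1}}{Mm}.$$

Definition 3 takes a supremum over models, so it applies to $\theta$ under any coupling. This yields

$$\mathbb E\,\Gamma(\theta_p)\ge\mathbb E[L(\theta)-L'(\theta)]=\frac1{Mm}\sum_{t,i}\mu_i\,\mathbb E\big[a_{t,i}\,X^+_{i,jm+t-1}\big].\tag{3}$$

**Step 4: Removing the dependence.** Every term of (3) is nonnegative, so we may keep only the indices $i\in I$ with $C_i>0$. For each of them, let $(Z_{i,s})$ be the martingale from Lemma A.2. Since $0\le a_{t,i}\le1$,

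$$a_{t,i}\,X^+_{i,jm+t-1}\ge a_{t,i}\,Z_{i,jm}-(Z_{i,jm}-Z_{i,jm+t-1})^+.\tag{4}$$

For $x>0$ we have $\min\{1,1/x\}\ge1-x/4$, because $1/x-1+x/4=(x-2)^2/(4x)$. Together with (2), this gives

$$\mathbb E[a_{t,i}Z_{i,jm}]=C_i\,\mathbb E\,a_{t,i}\ge C_i\Big(1-\frac{\mathbb E\,q_{t,i}}{4p_i}\Big).$$

Substitute these bounds into (3) and average over $j$. Neither $\mathbb E\,\Gamma(\theta_p)$ nor $\mathbb E\,q_{t,i}$ depends on $j$. By Lemma A.2 with $u=t-1$, the last term of (4) has average expectation at most $C_i\eta_i$. This proves (1). If $m=1$, then $t=1$ and that term is zero. □

### A.3 PROOFS OF THEOREMS 4.3 AND 4.4

Write $G=G(p)$. Balance and the rival's budget give

$$\sum_i\mu_iC_i\frac{\bar q_i}{p_i}\le\frac{\alpha G}B\sum_ic_i\bar q_i\le\alpha G.\tag{5}$$

*Proof of Theorem 4.3.* Apply Lemma 4.2 with $M=1$, $I=[n]$ and $\eta_i=0$. By (5), $\mathbb E\,\Gamma(\theta_p)\ge(1-\alpha/4)G$. Lemma 4.1 gives the result. □

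*Proof of Theorem 4.4.* By Lemma 4.1 it suffices to bound $G$, and we may assume $G>\omega$. Take $M=\lceil2\ln(e/\omega)\rceil\ge2\ln(1/G)$. Applying Jensen's inequality twice, with the probability weights $\mu_iC_i/G$, gives

$$\sum_{i:C_i>0}\frac{\mu_iC_i}G\sqrt{\ln\frac1{C_i}}\le\sqrt{\ln\sum_{i:C_i>0}\frac{\mu_i}G}\le\sqrt{\ln\frac1G}.$$

Hence $\sum_i\mu_iC_i\eta_i\le G/2$. Lemma 4.2 and (5) now give $\omega\ge(1/2-\alpha/4)\,G/M$. □

*Existence of balanced designs.* Fix $\alpha>1$ and suppose the scores are continuous. Parametrize designs by $\pi_i=c_ip_i/B$, and let $\mathcal K$ be the set of probability vectors $\pi\ge(1-1/\alpha)\mu$. The map $r_i(\pi):=\mu_iC_i(p)/\pi_i$ is continuous and nonnegative on $\mathcal K$.

By Brouwer's theorem, $\pi\mapsto\mathrm{Proj}_{\mathcal K}(\pi+r(\pi))$ has a fixed point. At this point, $\langle r,\pi'\rangle\le\langle r,\pi\rangle=G$ for all $\pi'\in\mathcal K$. Choosing $\pi'=(1-1/\alpha)\mu+e_i/\alpha$ gives $r_i\le\alpha G$, which is Definition 4. □

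### A.4 PROOF OF THEOREM 5.2

Put $\alpha:=(1+\gamma)/(1-\gamma)\le3/2$ and $\bar G:=\mathbb E\,G(\hat p)$. Define

$$r_i^k:=\frac{\mu_iC_i(p^k)}{\pi^k_i},\qquad \hat r_i^k:=\frac{\mu_i\hat C_i^k}{\pi^k_i}\in[0,1/\gamma],\qquad \hat G^k:=\sum_i\mu_i\hat C_i^k.$$

**Step 1: Estimation error.** Condition on $p^k$. By Lemma A.1, the statistic from one run has mean $\mathrm{CF}_i(p^k)$. It is a difference of two nonnegative terms, bounded by $1$ and $|T_i|/p_i^k$. Its second moment is therefore at most $2+1/p_i^k\le2+1/(\gamma\rho)$. Clipping is 1-Lipschitz and maps $\mathrm{CF}_i$ to $C_i$, so the choice of $J$ gives

$$\mathbb E|\hat C_i^k-C_i(p^k)|\le\gamma\varepsilon,\qquad \mathbb E|\hat r_i^k-r_i^k|\le\varepsilon.\tag{6}$$

**Step 2: Balance on average.** Let $v$ be a fixed probability vector with $v_i\le2\mu_i/\varepsilon$. The update rule gives

$$W:=\sum_i\mu_i\prod_k(1+\gamma^2\hat r_i^k)=\prod_k\big(1+\gamma^2\langle x^k,\hat r^k\rangle\big).$$

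Since $x^k\le\pi^k/(1-\gamma)$, we have $\ln W\le\frac{\gamma^2}{1-\gamma}\sum_k\hat G^k$. For a lower bound, use Jensen's inequality with weights $v$, together with $\ln(1+y)\ge y/(1+\gamma)$ on $[0,\gamma]$:

$$\ln W\ge-\ln\frac2\varepsilon+\frac{\gamma^2}{1+\gamma}\sum_k\langle v,\hat r^k\rangle.$$

By the choice of $K$,

$$\frac1K\sum_k\langle v,\hat r^k\rangle\le\frac\alpha K\sum_k\hat G^k+(1+\gamma)\varepsilon.$$

Taking expectations and using (6),

$$\frac1K\sum_k\mathbb E\langle v,r^k\rangle\le\alpha\bar G+(\alpha\gamma+2+\gamma)\varepsilon\le\alpha\bar G+\tfrac52\varepsilon.\tag{7}$$

**Step 3: Applying the transfer inequality.** Fix the rival. Let $u_i:=c_i\bar q_i/B$ and $I:=\{i:u_i\le\mu_i/\varepsilon\}$. Since $\sum_iu_i\le1$, we have $\sum_{i\notin I}\mu_i\le\varepsilon$. The vector

$$v_i:=u_i\mathbb 1[i\in I]+\Big(1-\sum_{l\in I}u_l\Big)\mu_i$$

satisfies the conditions of Step 2. Since $\bar q_i/p_i^k=u_i/\pi_i^k$, (7) implies

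$$\mathbb E\sum_{i\in I}\mu_iC_i(\hat p)\Big(1-\frac{\bar q_i}{4\hat p_i}\Big)\ge\Big(1-\frac\alpha4\Big)\bar G-\frac{13}8\varepsilon.\tag{8}$$

For a static rival, apply Lemma 4.2 with $M=1$ to each realization of $\hat p$. By (8),

$$\bar G\le\frac4{4-\alpha}\Big(\mathbb E\,\Gamma(\theta_{\hat p})+\frac{13}8\varepsilon\Big).$$

The static bound on $\bar G$ follows because $\frac4{4-\alpha}=\frac{4(1-\gamma)}{3-5\gamma}\le\frac43(1+\gamma)\le\frac85$.

For an online rival, take $M=\lceil2\ln(1/\varepsilon)\rceil$. If $C_i\ge\varepsilon$, then $\eta_i\le1/2$. If $C_i<\varepsilon$, then $C_i\eta_i\le\varepsilon/2$, because $x\sqrt{\ln(1/x)}$ increases on $(0,1/2]$. Thus $\sum_i\mu_iC_i\eta_i\le(G+\varepsilon)/2$. Lemma 4.2 and (8) give

$$M\,\mathbb E\,\Gamma(\theta_{\hat p})\ge\Big(\frac12-\frac\alpha4\Big)\bar G-\frac{17}8\varepsilon\ge\frac{\bar G-17\varepsilon}8.$$

In both cases, $\mathbb E\,\mathrm{Gap}(\hat p)\le\bar G$ by Lemma 4.1. □

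### A.5 PROOF OF THEOREM 6.1

Take $n$ unit-cost documents with $\mu_i=1/n$, and let $B=211n$. Let $\Theta=[n]$ and $\ell(\theta,i)=\mathbb 1[i\ne\theta]$. For any design, let $N_{t,i}$ count the copies of document $i$ in stage $t$, and put $W_i:=\sum_tN_{t,i}/q_{t,i}$. Then $\mathbb EW_i=1$ and

$$L(\theta)-L'(\theta)=1-\frac1n\sum_iW_i+\frac{W_\theta-1}n.$$

The minimizer of the training loss maximizes this expression. Its expected gap and the expected supremum are therefore both $\mathbb E\max_i(W_i-1)/n$.

**Step 1: Static designs.** At least $n/2$ documents have $p_i\le422$. For these, obtain the counts $N_i$ by thinning independent variables $\tilde N_i\sim\mathrm{Poisson}(422)$. Then $\mathbb E[N_i/p_i\mid\tilde N]=\tilde N_i/422$. By Jensen's inequality, $\mathbb E\max_iW_i\ge\mathbb E\max_i\tilde N_i/422$.

For $k=\lfloor\ln n/(2\ln\ln n)\rfloor$ and large $n$, we have $\Pr[\tilde N_i=k]\ge e^{-422}k^{-k}\ge e^{-422}n^{-1/2}$. So $\max_i\tilde N_i\ge k$ with probability tending to one. Every static design thus has gap at least $c'\ln n/(n\ln\ln n)$, for an absolute constant $c'>0$.

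**Step 2: An online design.** Take $m=211n$ and treat the documents separately. Each document starts at level $0$ and has rate $8^j$ while at level $j$. It moves to level $j+1$ once the sum of its increments $N_{t,i}/8^j-1/m$ within level $j$ exceeds $2^{-j}$.

These increments are centered with variance $8^{-j}/m$, and there are at most $m$ of them. By Kolmogorov's inequality, a document that reaches level $j$ leaves it with probability at most $8^{-j}/4^{-j}=2^{-j}$. Consequently

$$\bar q_i\le\sum_{j\ge0}8^j\,2^{-j(j-1)/2}<211,$$

so the design has budget $B$.

Before the last stage of level $j$, the running sum is at most $2^{-j}$. The last stage adds at most $8^{-j}+(N_{t,i}-1)^+/q_{t,i}$. Summing over levels,

$$W_i-1\le\frac{22}7+\sum_t\frac{(N_{t,i}-1)^+}{q_{t,i}}.$$

A Poisson variable with mean $\nu$ satisfies $\mathbb E(N-1)^+\le\nu^2/2$. The last sum therefore has expectation at most $\bar q_i/(2m)\le1/(2n)$. Hence $\mathbb E\max_i(W_i-1)\le22/7+1/2<4$, and $\omega=4/n$ is a certificate. Comparing with Step 1 proves the theorem. □

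### A.6 PROOF OF THEOREM 6.2

Take $n=B^3$ documents with $\mu_i=1/n$. Each problem is indexed by a hidden set $H\subseteq[n]$. Call $S\subseteq[n]$ *small* if $|S|\le(1+\delta)B$. Call it *even* if both $|S\cap H|$ and $|S\setminus H|$ are at most $(1/2+\delta)B$.

The model class consists of the small even sets together with $[n]$, and $\ell(S,i)=\mathbb 1[i\notin S]$. The training algorithm returns the support of its training set if that support is small and even. Otherwise it returns $[n]$. Its training loss is always zero, and $L([n])=0$. All limits below are as $B\to\infty$ and are uniform over selectors.

**Step 1: The selector does not find $H$.** Choose $H$ uniformly at random. Consider an idealized algorithm that returns the support whenever it is small, and $[n]$ otherwise. Run the selector with this algorithm, including one final run on its output. All resulting supports are independent of $H$.

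By Hoeffding's inequality, a fixed small set fails to be even with probability at most $2e^{-\delta^2B/4}$. There are at most $e^{\delta^2B/8}+1$ runs, so the real and idealized executions coincide with probability $1-o(1)$.

The final training set has either at most $B$ samples or $\mathrm{Poisson}(B)$ samples. Its support is therefore small with probability $1-o(1)$. When both events hold, the final model has loss at least $1-2B/n$. So the expected loss is $1-o(1)$.

Moreover, $\big||H|/n-1/2\big|\le1/B$ with probability $1-o(1)$. For large $B$, we can thus fix an $H$ that satisfies this inequality and gives expected loss at least $1-\delta$.

**Step 2: A design that knows $H$.** Spread $(1-\delta)B$ tokens uniformly over $H$, and $\delta B$ tokens uniformly over its complement. Let $N_H$ be the number of distinct documents drawn from $H$. The expected number of repeats is $O(B^2/n)$, so $N_H/B\to1-\delta$ in probability.

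Each sample from $H$ has importance weight $|H|/(n(1-\delta)B)$. Every even set $S$ therefore satisfies

$$L'(S)\ge Y:=\frac{|H|}{n(1-\delta)B}\big(N_H-(1/2+\delta)B\big)^+.$$

The model $[n]$ has $L=L'=0$, so $\sup_S[L(S)-L'(S)]\le(1-Y)^+$. In probability, $Y\to(1/4-\delta)/(1-\delta)\ge1/4-\delta$. By bounded convergence, $3/4+2\delta$ is a certificate for large $B$.

Finally, $N_H>(1/2+\delta)B$ with probability $1-o(1)$. In that case the support is not even and the algorithm returns $[n]$. Its expected loss under this design is thus at most $\delta$ for large $B$. □
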